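# Where Can Smoothed Gradients of Probabilistic Programs Go Wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the conditionals of a probabilistic program by logistic sigmoids makes the reparameterisation gradient estimator unbiased for an approximate objective. We ask at which parameters the resulting gradients can fail to approach the true gradient, given that the objective values converge. For the higher-order language of Khajwal, Ong and Wagner, failure throughout a set is possible if and only if that set lies in a set of positive codimension definable in the real exponential field. Smoothed gradients are therefore correct almost everywhere, with no guard safety requirement. Conversely, a piecewise polynomial program denoting zero can make them diverge on any such set, and can turn a transcendental hypersurface into a hidden constraint that creates local minima. We also identify the stationarity guarantee that survives on the exceptional set. Finally, uniform convergence is decidable for sample-free piecewise polynomial programs exactly if the theory of the real exponential field is decidable.

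## 1 Introduction

Variational inference turns a probabilistic program $M$ into the problem of minimising an expectation
$$F(\theta)=\mathbb E_s[\llbracket M\rrbracket(\theta,s)],$$
where the distribution of the samples $s$ does not depend on the parameters $\theta\in\mathbb R^m$. The reparameterisation estimator differentiates under the expectation. If $M$ contains conditionals, it can be biased on an open set of parameters [11].

**Smoothing.** Khajwal, Ong and Wagner [10] replace each conditional by a combination of its branches weighted by $\sigma(\text{guard}/\eta)$, where $\sigma$ is the logistic function and $\eta>0$ is an *accuracy coefficient*. This gives a smoothed objective $F_\eta$. One of their type systems, $\vdash_{\rm SGD}$, makes the estimator unbiased for $\nabla F_\eta$. Another enforces *guard safety* and yields $F_\eta\to F$ uniformly. They point out that the method can also be run on untypable programs.

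**From Values to Gradients.** An optimiser follows $\nabla F_\eta$, and convergence of functions does not imply convergence of gradients. Wagner, Khajwal and Ong [18] prove the latter for first-order programs with safe guards, provided that the parameters enter through diffeomorphisms of the support of the samples. Outside that setting it can fail.

**Example 1.** Write $\mathsf{step}(N)$ for $\mathbf{if}\ N<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$, let $\mathcal E$ be the standard exponential distribution, and consider
$$\mathbf{let}\ u=\mathsf{step}\big((\lambda s.\,s+\theta)\ \mathbf{sample}_{\mathcal E}\big)\ \mathbf{in}\ \theta+8\cdot u\cdot(1-u).$$
All type systems of [10] accept this program. Its objective $F(\theta)=\theta$ has no stationary point. Since $\sigma(1-\sigma)=\sigma'$, we have $F_\eta(\theta)=\theta+8B_\eta(\theta)$, where
$$B_\eta(\theta)=\int_0^\infty\sigma'\big((s+\theta)/\eta\big)e^{-s}\,ds\in(0,\eta].$$
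Integration by parts gives $F_\eta'(\theta)=1-8\sigma'(\theta/\eta)+8B_\eta(\theta)$. Now $\sigma'(0)=1/4$ and $\sigma'(2)<1/8$, so $F_\eta'(0)<0<F_\eta'(2\eta)$ whenever $\eta<1/8$. Each such $F_\eta$ has a local minimum in $(0,2\eta)$. We call this a *phantom minimum*.

Errors near a single parameter can thus matter to an optimiser, however small $\eta$ is. This raises our question: *on which sets of parameters can the smoothed gradient be wrong?*

### Informal Approach

The smoothed program is definable from arithmetic and $\exp$, jointly in $\eta$, $\theta$ and $s$. Integration does not in general preserve definability. It does preserve the property of being a smooth function of a bounded definable map, and this suffices to confine all errors to a definable set of positive codimension.

For piecewise polynomial programs one might expect that set to be algebraic. However, when a sample falls within distance of order $\eta$ of a guard's threshold, the smoothed program can compute a very accurate approximation $y$ of its own accuracy coefficient. The term $\mathsf{step}(y\cdot x)$ then evaluates to almost exactly $\sigma(x)$, which gives the program access to exponentials. Nested conditionals amplify this rare event until it dominates the expected gradient.

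### Contributions

1. We determine the sets throughout which smoothed gradients can fail (Theorem 1). The positive half covers higher-order programs without guard safety, and derivatives of any fixed order (Theorem 2). The negative half needs only polynomial arithmetic, conditionals and normal samples (Theorem 4).
2. Under uniform convergence of values, limits of smoothed stationary points are stationary along the strata of a finite definable partition (Theorem 3). Every definable hypersurface can carry phantom minima (Corollary 1).
3. A sound, complete and decidable type system for uniform convergence would solve Tarski's exponential function problem (Theorem 5).

*Outline.* Section 2 states the problem and its answer. Sections 3 and 4 prove the two halves, and Section 5 treats decidability. Related work follows in Section 6. Two technical proofs are in the appendices.

*Notation.* We write $I=(0,1)$ and $\sigma(x)=1/(1+e^{-x})$. Unmarked gradients are taken with respect to $\theta$.

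## 2 Programs and Their Smoothings

### 2.1 Syntax and Semantics

The language of [10] is the simply typed lambda calculus with terms
$$M::=x\mid\theta_i\mid r\mid{+}\mid{\cdot}\mid{-}\mid{}^{-1}\mid\exp\mid\log\mid\mathbf{if}\ M<0\ \mathbf{then}\ M\ \mathbf{else}\ M\mid\mathbf{sample}_{\mathcal D}\mid\lambda x.M\mid M\,M,$$
where $r\in\mathbb R$. Evaluation is call-by-value and runs both branches of a conditional, so a typed term draws a fixed list of independent samples $s\in\mathbb R^n$.

A *program* is a term of type $R^{(0)}$ in the system $\vdash_{\rm SGD}$ whose only free variables are parameters. This system, recalled in Appendix A, controls growth and places no condition on where guards vanish. A program is *polynomial* if it avoids ${}^{-1}$, $\exp$ and $\log$, and uses abstraction only for $\mathbf{let}$ at base type. Parameters range over a bounded open box $\Theta\subseteq\mathbb R^m$ whose closure respects their types.

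Put $\sigma_\eta(x)=\sigma(x/\eta)$ for $\eta\in I$, and let $\sigma_0$ be the indicator function of $[0,\infty)$. Conditionals are interpreted by
$$\llbracket\mathbf{if}\ L<0\ \mathbf{then}\ M\ \mathbf{else}\ N\rrbracket_\eta=(1-\sigma_\eta(\llbracket L\rrbracket_\eta))\,\llbracket M\rrbracket_\eta+\sigma_\eta(\llbracket L\rrbracket_\eta)\,\llbracket N\rrbracket_\eta,\tag{1}$$
pointwise at function types. The other clauses are standard. Thus $\llbracket M\rrbracket_0=\llbracket M\rrbracket$ is the ordinary semantics. For a given program we write
$$f_\eta=\llbracket M\rrbracket_\eta,\qquad F_\eta(\theta)=\mathbb E_s[f_\eta(\theta,s)],\qquad F=F_0.$$

### 2.2 Definable Sets

*Definable* means first-order definable, with real constants, in $\mathbb R_{\exp}=(\mathbb R,<,+,\cdot,\exp)$. Wilkie [20] proved that every definable set has the form
$$\{y:\exists z\ P(y,z,e^y,e^z)=0\}\tag{2}$$
for a real polynomial $P$, with exponentials taken coordinatewise, and that $\mathbb R_{\exp}$ is o-minimal. We use the standard consequences of o-minimality: cell decomposition, definable choice, and uniform bounds on the number of connected components in a definable family [6].

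A subset of $\mathbb R^m$ is *thin* if it is definable and has dimension less than $m$. Equivalently, it is definable and Lebesgue null. The thin subsets of $\mathbb R$ are the finite sets.

**Assumption 1.** Every distribution has a density $\beta\rho$, where $\beta$ is bounded and definable and $\rho$ is a Schwartz function on $\mathbb R$.

This admits the normal, logistic, exponential and uniform distributions, and it implies that all moments are finite. A logical predicate (Appendix A) gives:

**Lemma 1.** *For every program, $(\eta,\theta,s)\mapsto f_\eta(\theta,s)$ is definable on $[0,1)\times\Theta\times\mathbb R^n$, and its absolute value is bounded by a polynomial in $s$ alone. For $\eta>0$, the function $F_\eta$ is $C^1$ and $\nabla F_\eta=\mathbb E_s[\nabla f_\eta]$.*

### 2.3 Problem Statement

A program is *convergent* if $F_\eta\to F$ almost everywhere on $\Theta$ as $\eta\searrow0$. This is weaker than the property studied in [10]:

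> **(Unif)** $F_\eta\to F$ uniformly on $\Theta$.

For instance, a first-order program is convergent as soon as each guard is non-zero for almost every $(\theta,s)$. Indeed, $f_\eta\to f_0$ at such points by structural induction, and Lemma 1 supplies domination. Unsafe guards such as $\theta$ or $s\cdot s-\theta$ are therefore allowed.

**Problem 1 (Failure Sets).**

> **Given:** a set $Y\subseteq\Theta$.
>
> **Determine:** whether some convergent program *fails* at every $\theta\in Y$, in the sense that $F$ is not differentiable at $\theta$ or $\nabla F_\eta(\theta)\not\to\nabla F(\theta)$.

**Theorem 1.** *For $Y\subseteq\Theta$ the following are equivalent.*

1. *Some convergent program fails at every point of $Y$.*
2. *$Y$ is contained in a thin set.*
3. *Some polynomial program with standard normal samples satisfies $\llbracket M\rrbracket=0$ and (Unif), yet $\|\nabla F_\eta(\theta)\|\to\infty$ for every $\theta\in Y$.*

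Clearly (3) implies (1). Theorem 2 will show that (1) implies (2), and Theorem 4 that (2) implies (3).

## 3 Correctness of Smoothed Gradients Outside a Thin Set

### 3.1 Factorisable Functions

We first need a class of functions that contains the bounded definable ones and is closed under expectations.

**Definition 1.** A real function $g$ on a bounded open box is *factorisable* if for every $k$ there are a bounded definable map $\Phi$ into some $\mathbb R^q$ and a $C^k$ function $H:\mathbb R^q\to\mathbb R$ with $g=H\circ\Phi$.

The map $\Phi$ need not be continuous, and $H$ need not be definable.

A *basic cell* in $\mathbb R^\ell$ is a product of $\ell$ factors, each $I$ or $\{0\}$. We identify it with an open cube by dropping the singleton factors. A continuous map from a basic cell to $\mathbb R^\ell$ is *cellular* if its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th. Cellular maps are injective. We use two published results.

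> **(Par)** [1, Theorem 2] Let $\Phi:I^\ell\to\mathbb R^q$ be bounded and definable, and let $r\ge1$. Then $I^\ell$ is the union of the images of finitely many definable cellular maps $\phi$ such that $\phi$ and $\Phi\circ\phi$ are $C^r$ with bounded derivatives up to order $r$.

> **(Ext)** A $C^{k+1}$ map on an open cube with bounded derivatives up to order $k+1$ extends to a $C^k$ map on the ambient Euclidean space.

The second is a special case of Whitney's extension theorem [19]. By rescaling, (Par) applies to any bounded open box.

**Lemma 2 (Integration).** *If $g:I^\ell\times I\to\mathbb R$ is factorisable, so is $x\mapsto\int_0^1g(x,y)\,dy$.*

*Proof.* Fix $k$, write $g=H\circ\Phi$ with $H\in C^{k+1}$, and apply (Par) with $r=k+2$. If a cell has last factor $\{0\}$, its image meets each line $\{x\}\times I$ at most once, so we discard it. List the remaining maps as
$$\phi_i(v,u)=(\psi_i(v),\lambda_i(v,u)),\qquad u\in I.$$
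Each $\psi_i$ is injective and each $\lambda_i(v,\cdot)$ is strictly increasing.

The function $(g\circ\phi_i)\,\partial_u\lambda_i$ has bounded derivatives up to order $k+1$. Let $g_i$ be a $C^k$ extension of it, and put
$$H_i(v,w)=\int_0^wg_i(v,u)\,du.$$
Then $H_i$ is $C^k$.

The images of the $\phi_i$ may overlap, which we handle definably. For $x$ in the image of $\psi_i$, let $v_i(x)=\psi_i^{-1}(x)$ and
$$U_i(x)=\{u\in I:\phi_i(v_i(x),u)\text{ is not in the image of any }\phi_{i'}\text{ with }i'<i\}.$$
For other $x$, put $v_i(x)=0$ and $U_i(x)=\emptyset$. Up to finitely many points, $U_i(x)$ is a disjoint union of a fixed number of intervals $(a_{ij}(x),b_{ij}(x))$, with definable endpoints $0\le a_{ij}\le b_{ij}\le1$.

For each $x$, the images of the sets $U_i(x)$ under $\lambda_i(v_i(x),\cdot)$ partition $I$ up to finitely many points. Substitution therefore gives
$$\int_0^1g(x,y)\,dy=\sum_{i,j}\Big(H_i(v_i(x),b_{ij}(x))-H_i(v_i(x),a_{ij}(x))\Big).$$
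This is a $C^k$ function of the bounded definable map $(v_i,a_{ij},b_{ij})_{i,j}$. ∎

**Lemma 3.** *For every program, both $(\eta,\theta)\mapsto F_\eta(\theta)$ and $(\eta,\theta)\mapsto F(\theta)$ are factorisable on $I\times\Theta$.*

*Proof.* Let $\beta_j\rho_j$ be the density of the $j$-th sample. By Lemma 1, choose $p$ such that $f_\eta(\theta,s)/\prod_j(1+s_j^2)^p$ is bounded. Substitute $s_j=\tau(u_j)$, where $\tau(u)=(2u-1)/(u(1-u))$ is an increasing diffeomorphism from $I$ to $\mathbb R$. Then
$$F_\eta(\theta)=\int_{I^n}\Big[f_\eta(\theta,s)\prod_j\frac{\beta_j(s_j)}{(1+s_j^2)^p}\Big]\cdot\prod_j\Big[\rho_j(s_j)(1+s_j^2)^p\,\tau'(u_j)\Big]\,du.$$
The first bracket is bounded and definable. Since $\rho_j$ is Schwartz, each remaining bracket extends by zero to a $C^\infty$ function of $u_j\in\mathbb R$. The integrand is thus factorisable, and we apply Lemma 2 $n$ times. The same argument works with $f_0$ in place of $f_\eta$. ∎

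### 3.2 Convergence of Derivatives

A second use of (Par) gives coordinates in which a factorisable function stays smooth down to $\eta=0$.

**Lemma 4 (Charts).** *Let $G:I\times\Theta\to\mathbb R$ be factorisable and $k\ge1$. There are finitely many charts $(d,e,\psi,h)$, where $d\le m$, $e$ is an increasing homeomorphism from $I$ onto an interval $(0,\eta')$, and $\psi:\mathbb R^{1+d}\to\mathbb R^m$ and $h:\mathbb R^{1+d}\to\mathbb R$ are $C^k$, such that:*

1. *$\psi$ is definable on $[0,1]^{1+d}$ and maps $I^{1+d}$ into $\Theta$;*
2. *$G(e(t),\psi(t,v))=h(t,v)$ for $(t,v)\in I\times I^d$;*
3. *for all sufficiently small $\eta$, every point of $\{\eta\}\times\Theta$ equals $(e(t),\psi(t,v))$ for some chart and some $(t,v)\in I\times I^d$.*

*Proof.* Write $G=H\circ\Phi$ with $H\in C^{k+1}$. Apply (Par) with $r=k+1$, taking $\eta$ as the first variable. Discard the maps whose first component is bounded away from $0$. The others have the form $(e(t),\psi(t,v))$ and satisfy item 3. Define $h$ by item 2, and extend $\psi$ and $h$ using (Ext). On the closed cube, $\psi$ is the continuous extension of a definable map, so it is definable. ∎

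**Theorem 2.** *For every convergent program and every $k\ge1$ there is a thin set $Z$, closed in $\Theta$, with the following property. Each point of $\Theta\setminus Z$ has a neighbourhood on which $F$ and, for small $\eta$, $F_\eta$ are $C^k$, and on which $\partial^\alpha F_\eta\to\partial^\alpha F$ uniformly for all $|\alpha|\le k$.*

*Proof.* Let $G$ be factorisable and take its charts. Call $v\in[0,1]^d$ *regular* for a chart if $d=m$, $v\in I^m$ and $\det D_v\psi(0,v)\ne0$. Let $Z_G$ be the set of all values $\psi(0,v)$ at non-regular points, over all charts. It is compact and definable. It is also null: $C^1$ images of lower-dimensional cubes are null, and so are the critical values of a $C^1$ map $\mathbb R^m\to\mathbb R^m$. Hence $Z_G$ is thin.

Let $\theta^*\in\Theta\setminus Z_G$. By item 3 and compactness, $\theta^*=\psi(0,v^*)$ for some chart and some $v^*\in[0,1]^d$. This point $v^*$ must be regular. By the inverse function theorem, $(t,v)\mapsto(t,\psi(t,v))$ has a $C^k$ inverse $(t,\theta)\mapsto(t,w(t,\theta))$ near $(0,\theta^*)$, with $w$ taking values in $I^m$. For small $t>0$ and $\theta$ near $\theta^*$, item 2 gives
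$$G(e(t),\theta)=h(t,w(t,\theta)).$$
The right-hand side is $C^k$ on a full neighbourhood of $(0,\theta^*)$. Therefore $G(\eta,\cdot)$ converges in $C^k$ near $\theta^*$ as $\eta\searrow0$.

Apply this to both functions of Lemma 3, and let $Z$ be the union of the two exceptional sets, intersected with $\Theta$. On the open set $\Theta\setminus Z$, both $\lim_\eta F_\eta$ and $F$ are $C^k$. They agree almost everywhere because the program is convergent, so they agree throughout that set. ∎

In particular, a convergent program with one parameter fails at only finitely many points of $\Theta$.

### 3.3 Limits of Stationary Points

Example 1 shows that smoothed minima may accumulate on $Z$. A weaker guarantee holds there too. For a submanifold $S$, write $\nabla_SF$ for the gradient of $F|_S$.

**Theorem 3.** *Suppose a program satisfies (Unif). Then $\Theta$ has a finite partition into definable $C^1$ submanifolds $S$, on each of which $F$ is $C^1$, with the following property. If*
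$$\eta_i\searrow0,\qquad\theta_i\to\theta\in S,\qquad\nabla F_{\eta_i}(\theta_i)\to w,$$
*then the orthogonal projection of $w$ onto the tangent space $T_\theta S$ is $\nabla_SF(\theta)$.*

*Proof.* Take $C^1$ charts for $(\eta,\theta)\mapsto F_\eta(\theta)$. By (Unif), $F$ is continuous, and passing to the limit in item 2 gives
$$h(0,v)=F(\psi(0,v))\qquad\text{whenever }v\in[0,1]^d\text{ and }\psi(0,v)\in\Theta.\tag{3}$$

Regard the maps $\psi(0,\cdot)$ as one definable map on the disjoint union of the closed cubes. By [7, 4.8], its source and target have finite definable $C^1$ stratifications such that each source stratum is mapped submersively onto a target stratum, and $\Theta$ is a union of target strata. These strata form our partition.

Whenever $\psi(0,v)=\theta\in S$, the submersion has a local $C^1$ section $\kappa$ on $S$ with $\kappa(\theta)=v$. By (3), $F|_S=h(0,\kappa(\cdot))$ near $\theta$. Every point of $\Theta$ is such a value $\psi(0,v)$, so $F|_S$ is $C^1$.

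Now take sequences as in the statement. Along a subsequence, $(\eta_i,\theta_i)=(e(t_i),\psi(t_i,v_i))$ in a single chart, with $t_i\to0$ and $v_i\to v$. Differentiating item 2 in $v$ and taking the limit gives
$$\nabla_vh(0,v)=D_v\psi(0,v)^{\mathsf T}w.$$
Choose $\kappa$ through this $v$. For $\xi\in T_\theta S$ we have $D_v\psi(0,v)D\kappa(\theta)\xi=\xi$, and hence
$$\langle\nabla_SF(\theta),\xi\rangle=\langle\nabla_vh(0,v),D\kappa(\theta)\xi\rangle=\langle w,\xi\rangle.\qquad∎$$

Suppose that an optimiser returns points $\theta_i$ with $\nabla F_{\eta_i}(\theta_i)\to0$. Then every accumulation point in $\Theta$ is stationary for $F$ restricted to its stratum. On an open stratum this is ordinary stationarity. In Example 1 the stratum is $\{0\}$.

## 4 Failure on Any Given Thin Set

Fix a thin set $Z\subseteq\mathbb R^m$. By the good directions lemma [6, Ch. 7, §4], there is a direction such that every line in that direction meets $Z$ in finitely many points. Choose linear coordinates $\theta=(a,b)\in\mathbb R^{m-1}\times\mathbb R$ accordingly, so that each fibre $Z_a=\{b:(a,b)\in Z\}$ is finite. Polynomial programs can compute these coordinates.

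### 4.1 Equations That Tolerate Inexact Witnesses

By (2), membership of $Z$ is witnessed by a solution of an exponential equation. Our program will guess the witness by sampling. An accurate guess is unlikely, so we need equations in which the error of the guess enters only to high order.

Let $\mathcal A_n$ be the ring of functions of $(a,x)\in\mathbb R^{m-1}\times\mathbb R^n$ that are real polynomials in the $a_i$, $x_j$, $\sigma(a_i)$ and $\sigma(x_j)$.

**Lemma 5.** *There is an $n$ such that for every $K\ge1$ there is a finite set $\mathcal S\subseteq\mathcal A_n^2$ with the following property. For every $(a,b)\in Z$ there are $(B,C)\in\mathcal S$ and $x^*\in\mathbb R^n$ such that $B(a,x^*)\ne0$ and*
$$B(a,x)\,b-C(a,x)=O(\|x-x^*\|^K)\qquad\text{as }x\to x^*.\tag{4}$$

The proof is in Appendix B. It is essential that $n$ does not depend on $K$.

### 4.2 A Program That Measures Its Accuracy Coefficient

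Put $L=n+3$ and $K=L+1$, and take $\mathcal S$ from Lemma 5. The program has three ingredients.

*Calibration.* Let $T$ be the Taylor polynomial of degree $K-1$ of $u\mapsto1/\sigma^{-1}(u)$ at $u=\sigma(1)$. Then
$$t\,T(\sigma(t))=1+O(|t-1|^K)\qquad\text{as }t\to1.\tag{5}$$

*Simulation.* Given a polynomial expression for $g\in\mathcal A_n$, let $\widehat g$ be the term obtained by replacing each $\sigma(z)$ by $\mathsf{step}(y\cdot z)$, where $y$ is a fresh variable.

*Amplification.* Let $\mathsf{amp}(N)=\mathsf{step}(N)-\frac12$, and let $\mathsf{amp}^L$ be its $L$-fold nesting. Its smoothing is the $L$-th iterate of the increasing function $A_\eta(z)=\sigma(z/\eta)-\frac12$. Since $|A_\eta(z)|\le|z|/\eta$, an input with $|z|\le\eta^L$ keeps all $L$ successive arguments of $A_\eta$ in $[-\eta,\eta]$. Hence
$$(A_\eta^L)'(z)\ge(\sigma'(1)/\eta)^L\qquad\text{for }|z|\le\eta^L.\tag{6}$$

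With $\mathcal N$ the standard normal distribution, define
$$\begin{aligned}M_Z\equiv{}&\mathbf{let}\ s=\mathbf{sample}_{\mathcal N},\ x_1=\mathbf{sample}_{\mathcal N},\ \dots,\ x_n=\mathbf{sample}_{\mathcal N}\ \mathbf{in}\\&\mathbf{let}\ u=\mathsf{step}(s)\ \mathbf{in}\ \mathbf{let}\ y=s\cdot T(u)\ \mathbf{in}\\&u\cdot(1-u)\cdot\sum_{(B,C)\in\mathcal S}\mathsf{amp}^L\big(\widehat B\cdot(\widehat B\cdot b-\widehat C)\big).\end{aligned}$$

**Theorem 4.** *The polynomial program $M_Z$ satisfies $\llbracket M_Z\rrbracket=0$ and $\sup_{\theta\in\mathbb R^m}|F_\eta(\theta)|=O(\eta)$. For every $\theta\in Z$ there is $c>0$ such that $\partial_bF_\eta(\theta)\ge c/\eta$ for all sufficiently small $\eta$.*

*Proof.* In the ordinary semantics $u\in\{0,1\}$, so the program denotes $0$. In the smoothed semantics $u(1-u)=\sigma'(s/\eta)$, and each summand has absolute value at most $\frac12$. Since $\mathbb E[\sigma'(s/\eta)]\le\eta/\sqrt{2\pi}$, the bound on $F_\eta$ follows.

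From now on terms stand for their smoothed values. Neither $\widehat B$ nor $\widehat C$ depends on $b$, so
$$\partial_bf_\eta=\sigma'(s/\eta)\sum_{(B,C)\in\mathcal S}\widehat B^{\,2}\cdot(A_\eta^L)'\big(\widehat B(\widehat Bb-\widehat C)\big).\tag{7}$$
Every summand is non-negative for all samples. We may therefore bound the expectation from below using one summand and one event.

Fix $(a,b)\in Z$, take $(B,C)$ and $x^*$ from Lemma 5, and let
$$E_\eta=\{|s/\eta-1|\le\eta\ \text{ and }\ \|x-x^*\|_\infty\le\eta\}.$$
This event has probability at least $c_1\eta^{n+2}$ for some $c_1>0$. On $E_\eta$, (5) gives $y=\eta(1+O(\eta^K))$. Thus $\mathsf{step}(y\cdot z)=\sigma(z)+O(\eta^K)$ for every coordinate $z$ of $(a,x)$, and so
$$\widehat B=B(a,x)+O(\eta^K),\qquad\widehat C=C(a,x)+O(\eta^K).$$

For small $\eta$ it follows that $\widehat B^{\,2}$ is bounded away from zero on $E_\eta$. By (4) and $K=L+1$, we also have $|\widehat B(\widehat Bb-\widehat C)|\le\eta^L$ there. Moreover $\sigma'(s/\eta)\ge\sigma'(2)$. Now (6) and (7) give $\partial_bf_\eta\ge c_2\eta^{-L}$ on $E_\eta$, with $c_2>0$. By Lemma 1,
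$$\partial_bF_\eta(a,b)\ge c_1c_2\,\eta^{n+2-L}=c_1c_2/\eta.\qquad∎$$

This completes the proof of Theorem 1. For example, a polynomial program can fail all along the curve $\theta_2=e^{\theta_1}$, no arc of which lies in an algebraic curve.

*Remark 1.* The transcendence comes from the logistic function and not from the normal density. Suppose $\sigma$ is replaced by $\frac12+\frac{x}{2\sqrt{1+x^2}}$. For polynomial programs with normal samples, Lemmas 1–4 and Theorem 2 then hold with "semialgebraic" in place of "definable". The proofs are unchanged, because (Par) holds in every o-minimal structure and the density enters only the outer function $H$. All failures then lie in an algebraic hypersurface.

### 4.3 Hidden Constraints

Adding $M_Z$ to a program does not change its ordinary meaning. After smoothing, however, $Z$ acts as a wall.

**Corollary 1.** *Let $Z$ be the graph of a continuous definable function $\gamma$ on an open set $U\subseteq\mathbb R^{m-1}$. For all $a^*\in U$ outside a thin subset of $\mathbb R^{m-1}$, the following holds. If $\theta^*=(a^*,\gamma(a^*))$ is a strict local minimiser of a polynomial $q$ subject to $b\le\gamma(a)$, then the smoothed objectives of $q+M_Z$ have unconstrained local minimisers converging to $\theta^*$.*

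*Proof.* Condition (4) says that finitely many derivatives vanish at $x^*$, so it is definable. By definable choice and cell decomposition, outside a closed thin set we can choose $(B,C)$ locally constant and $x^*$ continuous as functions of $a$. By Taylor's theorem the constant in (4) is then locally uniform, and so are all constants in the proof of Theorem 4. Hence, for small $\eta$, we have $\partial_b(q+F_\eta)>0$ on a fixed neighbourhood of $\theta^*$ in $Z$.

Intersect $\{b\le\gamma(a)\}$ with a small closed ball about $\theta^*$, so that $\theta^*$ is the unique minimiser of $q$ on the intersection. Let $\theta_\eta$ minimise $q+F_\eta$ on this compact set. Since $F_\eta\to0$ uniformly, $\theta_\eta\to\theta^*$. For small $\eta$, the point $\theta_\eta$ cannot lie on $Z$, because decreasing $b$ would lower the value. It is therefore an interior point. ∎

Thus the strata in Theorem 3 cannot be read off from $F$. Even when $F$ is a polynomial, they may have to follow a transcendental hypersurface.

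## 5 Deciding Convergence

The guard safety system of [10] is incomplete for (Unif). A deterministic form of calibration shows what completeness would require. We consider (Unif) together with

> **(Grad)** $F$ is differentiable on $\Theta$ and $\nabla F_\eta\to\nabla F$ uniformly.

Macintyre and Wilkie [12] proved that the theory of $\mathbb R_{\exp}$ is axiomatised by a recursive set of sentences together with its true existential sentences. It is therefore decidable if one can recursively enumerate the integer polynomials $P$ for which $P(x,e^x)$ has a real zero. They also proved decidability under Schanuel's conjecture.

**Theorem 5.** *Take as input a sample-free polynomial program with rational constants and a box $\Theta$ with rational corners. Each of (Unif) and (Grad) is decidable if and only if the theory of $\mathbb R_{\exp}$ is decidable.*

*Proof.* Here $F_\eta=f_\eta$, so both properties are sentences of $\mathbb R_{\exp}$ computable from the input. This proves one direction.

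For the other, substituting $e^x=\sigma(x)/(1-\sigma(x))$ and clearing denominators lets us work with integer polynomials $g(x)$ in the $x_j$ and $\sigma(x_j)$. Given $g$ and a positive integer $N$, take parameters $(y,x)\in\Theta=(-1,1)\times(-N,N)^n$ and define
$$\begin{aligned}u&\equiv\mathsf{step}(y),\qquad v\equiv\mathsf{amp}\big(4\,\mathsf{amp}(y\cdot y)-y\big),\\W&\equiv\widehat g^{\,2}+v^2+\mathsf{step}(\tfrac23-u)+\mathsf{step}(u-\tfrac45),\qquad M\equiv\mathsf{step}(-W).\end{aligned}$$
In the ordinary semantics $W\ge1$, so $F=0$. In the smoothed semantics, with $t=y/\eta$ bounded,
$$u=\sigma(t),\qquad v=\sigma\big(t^2-t+O(\eta^2)\big)-\tfrac12,\qquad\mathsf{step}(y\cdot x_j)=\sigma(tx_j).$$

Suppose that $g(x^*)=0$ for some $x^*\in(-N,N)^n$. At $(y,x)=(\eta,x^*)$ we have $\widehat g=0$, $v=O(\eta^2)$ and $\frac23<u=\sigma(1)<\frac45$. Thus $W=O(\eta^4)$ and $F_\eta(\eta,x^*)\to\frac12$, so (Unif) fails. At $(0,x^*)$ we have $W\ge\frac12$, so $F_\eta(0,x^*)\to0$. By the mean value theorem, (Grad) fails too.

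Suppose instead that $g$ has no real zero. We claim that $W\ge c>0$ on $\Theta$ for all small $\eta$. Otherwise $W\to0$ along a sequence with $\eta\to0$. Its last two summands eventually force $t\in[\log2,\log4]$. Pass to a subsequence with $t\to t^*$ and $x\to x^*$. Then $v\to0$ forces $t^*=1$, and $\widehat g\to0$ forces $g(x^*)=0$, a contradiction. Since $\nabla W=O(\eta^{-2})$, both $F_\eta$ and $\nabla F_\eta$ are uniformly $O(\eta^{-3}e^{-c/\eta})$, and both properties hold.

Hence $g$ has a real zero exactly when the chosen property fails for some $N$. A decision procedure for that property yields the required enumeration. ∎

## 6 Related Work

The language, the smoothing and the type systems are due to Khajwal, Ong and Wagner [10]. The closest result on gradients is the uniform convergence theorem of [18], under the restrictions described in the introduction. Example 1 is consistent with both papers: the convergence theorem of [10] concerns values, and a shift does not preserve the support of $\mathcal E$, as [18] requires. Theorem 2 removes the restrictions on how parameters enter the program, at the cost of a thin set. Theorem 4 shows that no smaller class of exceptional sets would do.

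Schechtman [16] proves a projection formula, and hence gradient consistency almost everywhere, for definable families of functions. His work builds on the projection formula of [2] and the conservative fields of [4]. It covers the sample-free case of Theorem 3 and is the model for its statement. It does not cover expectations, which need not be definable. Bolte, Le and Pauwels [3] treat expectations using the integration theorem of Cluckers and Miller [5]. That theorem concerns globally subanalytic functions and their logarithms, and excludes the family $\sigma(x/\eta)$.

Almost-everywhere results are also known for automatic differentiation [8, 14] and for densities of probabilistic programs [13]. They concern the function computed by a program, before an expectation or a smoothing limit is taken.

Several ingredients are borrowed. (Par) is Binyamini and Novikov's form [1] of the Yomdin–Gromov lemma, first extended to o-minimal structures by Pila and Wilkie [15]. Lemma 5 combines a variant of Wilkie's desingularisation argument [20] with Schröder's higher-order form of Newton's method [17]. Terms such as $u(1-u)$, which vanish outside a switching layer, are central to Jeffrey's hidden dynamics for discontinuous differential equations [9].

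## 7 Conclusion and Future Directions

For convergent programs, logistic smoothing gives the correct limiting gradient outside a thin set, and every thin set is contained in the failure set of a polynomial program. Guard safety is thus unnecessary for correctness almost everywhere and, by Example 1, insufficient for correctness everywhere. The exceptional set matters to optimisation because it can carry phantom minima.

*Future Directions.* Theorem 1 characterises failure sets up to inclusion. We do not know whether a failure set is always itself definable, and Theorem 2 gives no rate of convergence. We have also run no experiments, so it remains open how often phantom minima occur in practical models.

## References

1. Binyamini, G., Novikov, D.: The Yomdin–Gromov algebraic lemma revisited. Arnold Math. J. 7 (2021). arXiv:2009.02082
2. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18 (2007)
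3. Bolte, J., Le, T., Pauwels, E.: Subgradient sampling for nonsmooth nonconvex minimization. SIAM J. Optim. 33 (2023)
4. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. 188 (2021)
5. Cluckers, R., Miller, D.J.: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. 156 (2011)
6. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
7. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996)
8. Huot, M., Lew, A.K., Mansinghka, V.K., Staton, S.: ωPAP spaces: reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. LICS (2023)
9. Jeffrey, M.R.: Hidden dynamics in models of discontinuity and switching. Physica D 273–274 (2014)
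10. Khajwal, B., Ong, C.-H.L., Wagner, D.: Fast and correct gradient-based optimisation for probabilistic programming via smoothing. ESOP (2023). arXiv:2301.03415
11. Lee, W., Yu, H., Yang, H.: Reparameterization gradient for non-differentiable models. NeurIPS (2018)
12. Macintyre, A., Wilkie, A.J.: On the decidability of the real exponential field. In: Kreiseliana. A K Peters (1996)
13. Mak, C., Ong, C.-H.L., Paquet, H., Wagner, D.: Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. ESOP (2021)
14. Mazza, D., Pagani, M.: Automatic differentiation in PCF. Proc. ACM Program. Lang. 5, POPL (2021)
15. Pila, J., Wilkie, A.J.: The rational points of a definable set. Duke Math. J. 133 (2006)
16. Schechtman, S.: The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272
17. Schröder, E.: Über unendlich viele Algorithmen zur Auflösung der Gleichungen. Math. Ann. 2 (1870)
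18. Wagner, D., Khajwal, B., Ong, C.-H.L.: Diagonalisation SGD: fast & convergent SGD for non-differentiable models via reparameterisation and smoothing. AISTATS (2024). arXiv:2402.11752
19. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. 36 (1934)
20. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996)

## A Supplementary Materials for Section 2

The base types of $\vdash_{\rm SGD}$ are $\iota^{(e)}$, with $\iota\in\{R,R_{>0}\}$ and $e\in\{0,1\}$. A function of type $\tau\bullet\Sigma\to\tau'$ takes an argument and the samples listed in $\Sigma$. Subtyping is generated by $R_{>0}^{(e)}\sqsubseteq R^{(e)}$ and $R_{>0}^{(0)}\sqsubseteq R_{>0}^{(1)}$.

Constants and parameters have types $\iota^{(0)}$, and samples have type $R^{(0)}$. The primitives are typed by
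$$+:\iota^{(0)}\to\iota^{(0)}\to\iota^{(0)},\qquad\cdot:\iota^{(e)}\to\iota^{(e)}\to\iota^{(e)},\qquad-:R^{(0)}\to R^{(0)},$$
$${}^{-1}:R_{>0}^{(e)}\to R_{>0}^{(e)},\qquad\exp:R^{(0)}\to R_{>0}^{(1)},\qquad\log:R_{>0}^{(e)}\to R^{(0)}.$$
A conditional has a guard of type $\iota^{(0)}$. Its branches have a *safe* type, built from the types $\iota^{(0)}$ using function types that draw no samples.

*Proof of Lemma 1.* We adapt the logical predicate of [10], adding definability and uniformity in $\eta$. Let $X=[0,1)\times\Theta\times\mathbb R^n$. Call $g:X\to\mathbb R$ *moderate* if:

- $g$ is definable;
- $|g|$ is bounded by a polynomial in $s$ alone;
- for each fixed $\eta>0$, $g$ is $C^1$ in $\theta$ and $\|\nabla g\|$ is bounded by a polynomial in $s$, which may depend on $\eta$.

Define sets $\mathcal P_\tau$ of maps $X\to\llbracket\tau\rrbracket$ as follows.

1. $\mathcal P_{R^{(0)}}$ consists of the moderate functions.
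2. $\mathcal P_{R_{>0}^{(0)}}$ consists of the moderate functions with values in a compact subset of $(0,\infty)$.
3. $\mathcal P_{\iota^{(1)}}$ consists of the positive functions with moderate logarithm.
4. $g\in\mathcal P_{\tau\bullet\Sigma\to\tau'}$ if, for all $g'\in\mathcal P_\tau$ and all tuples $\mathbf j$ of $|\Sigma|$ sample indices, the pointwise application $g(g',s_{\mathbf j})$ belongs to $\mathcal P_{\tau'}$.

We show by induction on typing derivations that a term of type $\tau$ denotes a member of $\mathcal P_\tau$ whenever its variables are interpreted in the corresponding predicates and its trace is any tuple $s_{\mathbf j}$ of the right length.

Variables, constants and samples are immediate. Parameters qualify because the closure of $\Theta$ is compact and respects their types. Abstraction and application follow from clause 4, and subtyping follows from the inclusions between clauses 1–3.

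For the primitives, moderate functions form a ring. The class in clause 2 is closed under sums, products and inverses, and its members have moderate logarithms. For annotation $1$, use $\log(gg')=\log g+\log g'$, $\log(1/g)=-\log g$ and $\log(e^g)=g$.

If a guard $g$ is moderate, then $\sigma_\eta(g)$ is moderate and takes values in $[0,1]$. The convex combination (1) therefore preserves clauses 1 and 2. Since it commutes with application, it preserves the predicate at every safe type.

Thus $(\eta,\theta,s)\mapsto f_\eta(\theta,s)$ is moderate. All moments are finite, so dominated convergence gives the claims about $F_\eta$. ∎

## B Supplementary Materials for Section 4

The ring $\mathcal A=\mathcal A_n$ is a finitely generated $\mathbb R$-algebra, so it is Noetherian. Its elements are analytic, and it is closed under differentiation because $\sigma'=\sigma(1-\sigma)$.

A *system* is a tuple $Q\in\mathcal A^r$, with $0\le r\le n$, together with a splitting of the variables $x$ into $r$ variables $x'$ and the rest $x''$. Its Jacobian is $J=\det(\partial Q/\partial x')$, with $J=1$ if $r=0$. It *fits* a set $V$ at $(a,x^*)$ if:

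- $Q(a,x^*)=0$ and $J(a,x^*)\ne0$;
- $(a,x)\in V$ for all $x$ near $x^*$ with $Q(a,x)=0$.

**Lemma 6.** *For every ideal $\mathfrak a\subseteq\mathcal A$ with zero set $V$, there are finitely many systems such that at each point of $V$ one of them fits $V$.*

*Proof.* Suppose not, and let $\mathfrak a$ be maximal among the counterexamples. Then $V\ne\emptyset$, so $1\notin\mathfrak a$. Among the systems with components in $\mathfrak a$ and $J\notin\mathfrak a$, choose one with $r$ maximal. The empty system shows that there is such a system.

The lemma holds for the larger ideal $\mathfrak a+(J)$. This handles the points of $V$ at which $J=0$, since a system that fits a subset of $V$ also fits $V$. We obtain a contradiction by showing that the chosen system fits $V$ at every other point $(a,x^*)\in V$.

Near $x^*$, the set $N=\{x:Q(a,x)=0\}$ is an analytic graph over $x''$. For a variable $z$ in $x''$, define the derivation
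$$X_zg=\det\frac{\partial(Q,g)}{\partial(x',z)}.$$
By maximality of $r$, it maps $\mathfrak a$ into $\mathfrak a$. By the Schur complement formula, $J^{-1}X_z$ is differentiation with respect to $z$ along $N$.

It follows by induction and the quotient rule that every derivative along $N$ of an element $g\in\mathfrak a$ has the form $g'/J^j$ with $g'\in\mathfrak a$. All these derivatives vanish at $x^*$. By analyticity, $g$ vanishes on $N$ near $x^*$. Applying this to finitely many generators of $\mathfrak a$ shows that the system fits $V$. ∎

*Proof of Lemma 5.* Apply (2), substitute $e^z=\sigma(z)/(1-\sigma(z))$, and clear denominators. This gives $n\ge1$ and $P\in\mathcal A_n$ such that
$$Z=\{(a,x_1):x\in\mathbb R^n,\ P(a,x)=0\}.$$
Take the finitely many systems given by Lemma 6 for the ideal $(P)$.

Fix one of them. For fixed $a$, wherever $J\ne0$, the functions $q=Q(a,x)$ and $x''$ are local analytic coordinates. By Cramer's rule, the operators $D_i=\partial/\partial q_i$ preserve $\mathcal A[1/J]$. Hence
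$$\Psi=\sum_{|\alpha|<K}\frac{(-Q)^\alpha}{\alpha!}\,D^\alpha x_1$$
can be written as $C/B$, with $C\in\mathcal A$ and $B$ a power of $J$. Let $\mathcal S$ consist of these pairs $(B,C)$, one for each system.

Given $(a,b)\in Z$, choose $x^*$ with $P(a,x^*)=0$ and $x_1^*=b$, and a system fitting $\{P=0\}$ at $(a,x^*)$. Then $B(a,x^*)\ne0$. In the local coordinates, write $x_1=\xi(q,x'')$.

Because the system fits, $\xi(0,x'')$ takes values in the finite set $Z_a$. By continuity it equals $b$ near the chosen point. Taylor's theorem in $q$, expanded at $(q,x'')$ and evaluated at $(0,x'')$, now gives
$$b=\xi(0,x'')=\Psi(a,x)+O(\|Q(a,x)\|^K).$$
Finally, $Q(a,x)=O(\|x-x^*\|)$. Multiplying by $B(a,x)$ yields (4). ∎
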